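# Sharp Bounds for Every Function of Complier Outcomes under Violations of the Monotonicity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study what can be learned about compliers given a share of defiers and a bound on outcome heterogeneity between the two groups. For a scalar outcome and the Kolmogorov–Smirnov norm, Noack (2021) bounds the complier outcome distribution sharply in the sense of first-order stochastic dominance. We give one formula that delivers such bounds for every measurable function of the outcome, on any standard Borel outcome space, under every heterogeneity restriction described by a submodular set function. We also prove a converse: on finite outcome spaces, no other norm has this property. Among norms that do not increase under monotone recoding of the outcome, it holds exactly for combinations of the Kolmogorov–Smirnov, Kuiper and total variation norms. We further obtain the exact sensitivity and robust regions, sharp bounds on dispersion, and sharp bounds on the local average treatment effect with arbitrary covariates.

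## 1. INTRODUCTION

With a binary instrument and a binary treatment, the local average treatment effect (LATE) framework of Imbens and Angrist (1994) identifies the potential outcome distributions of *compliers*, who take the treatment exactly when encouraged. The argument requires monotonicity, that is, the absence of *defiers*, who do the opposite. With defiers, the data reveal only a weighted difference between the distributions of the two groups (Angrist, Imbens and Rubin, 1996).

The same-sex instrument of Angrist and Evans (1998) is a standard example, since parents who want two boys may be defiers. A researcher using it may ask whether a third child lowers a mother's average hours. She may also ask whether it moves mothers into part-time work, makes their earnings more unequal, or changes the share who work long hours for low pay. Under monotonicity, one identification result answers all these questions.

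Noack (2021) relaxes monotonicity through the share of defiers and a bound on the Kolmogorov–Smirnov (KS) distance between complier and defier outcomes. Her Theorem 1 gives the smallest and largest feasible distribution functions of compliers. This settles the first question but not the others, because a distribution lying between her bounds need not be feasible (her Remark 1). Applying her theorem to a transformed outcome also loses information, because nonmonotone transformations do not preserve a KS restriction. She further leaves weighted KS restrictions aside as less tractable (her footnote 9).

In this paper, we remove these limitations. Theorem 1 gives the largest feasible complier probability of *every* event, and shows that a single data generating process attains these probabilities along any nested family of events. Sharp stochastic dominance bounds for every function $h$ of the outcome follow. The outcome may be a vector, and the restriction may be any submodular one, including weighted KS, Kuiper and total variation restrictions. Noack's theorem is the case of a real outcome, the unweighted KS norm and $h(y)=y$.

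Theorem 2 shows that the class of norms cannot be enlarged. It also classifies the admissible norms that depend only on the order of outcomes: they form a three-parameter family.

For the LATE under the unweighted KS norm without covariates, Noack's bounds are already sharp, and we recover them. With covariates, we tighten them under the same two sensitivity parameters. This step uses Theorem 1 for nonmonotone functions.

We review related work next. Sections 2 and 3 introduce the model and the sensitivity parameters. Section 4 states the two theorems, and Section 5 derives the sensitivity analysis. Section 6 contains extensions, Section 7 numerical examples, and Section 8 concludes. Proofs are in the appendix.

**Literature.** Our work is connected to three literatures. The first studies instruments with defiers. Richardson and Robins (2010), Tian, Liu, Liu and Wu (2026) and Picchetti (2026) give bounds for binary outcomes, the last also relaxing independence. Duarte (2026) treats discrete sensitivity problems, including Noack's, as polynomial programs. Kitagawa (2021) studies population distributions, and de Chaisemartin (2017) a subpopulation of compliers. After Noack, the closest paper is Kédagni, Wu and Cui (2024). They characterize the groups' outcome distributions when heterogeneity is unrestricted, and stress that pointwise bounds are not sharp for spread parameters. Our results concern the interaction between the restrictions from the data and a heterogeneity restriction.

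The second is sensitivity analysis. Robust regions come from Masten and Poirier (2020). Our dispersion bounds adapt the compressed and dispersed distributions of Stoye (2010).

The third is the theory of submodular functions, whose use in partial identification is familiar from Galichon and Henry (2011). The combinatorial ingredients of our proofs are classical:

- the greedy construction (Edmonds, 1970; Shapley, 1971; Delbaen, 1974, on infinite spaces);
- its converse (Ichiishi, 1981), which Theorem 2(i) translates to our model;
- the stability of base polyhedra under intersection with a box (Fujishige, 2005).

We reprove what we need. Neighborhoods defined by particular distances are studied as capacities by Huber and Strassen (1973) and Montes, Miranda and Destercke (2020). We know of no earlier version of the classification in Theorem 2(ii).

## 2. SETUP

The distribution of $(Y,D,Z)$ is known. The treatment $D$ and the instrument $Z$ are binary, and $Y$ takes values in a standard Borel space $(\mathbb Y,\mathscr B)$, such as $\mathbb R^k$. Potential outcomes and treatments satisfy $Y=Y_D$ and $D=D_Z$.

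The values $(0,1),(1,0),(1,1),(0,0)$ of $(D_0,D_1)$ define compliers (CO), defiers (DF), always takers (AT) and never takers (NT). Group $T$ has share $\pi_T$, and $P_d^T$ is its distribution of $Y_d$. The label $dT$ means AT if $d=1$ and NT if $d=0$. Throughout, the observed distribution satisfies $0<\mathbb P(Z=1)<1$ and
$$\pi_\Delta:=\mathbb P(D=1\mid Z=1)-\mathbb P(D=1\mid Z=0)>0 .$$

**Assumption 1.** $(Y_0,Y_1,D_0,D_1)\perp Z$.

For a measurable $h:\mathbb Y\to\mathbb R$, we are interested in the distribution of $h(Y_d)$ among compliers and in
$$\Delta_h=\mathbb E[h(Y_1)-h(Y_0)\mid \mathrm{CO}].$$
The LATE corresponds to $h(y)=y$.

## 3. SENSITIVITY PARAMETERS

The first parameter is the share of defiers $\pi_{DF}>0$. It determines $\pi_{CO}=\pi_\Delta+\pi_{DF}$.

The second parameter, $\delta\ge0$, scales a restriction on heterogeneity. Let $\mathscr A\subseteq\mathscr B$ contain $\emptyset$ and $\mathbb Y$ and be closed under finite unions and intersections. A *tolerance* is a function $w:\mathscr A\to[0,\infty)$ with $w(\emptyset)=w(\mathbb Y)=0$ that is submodular:
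$$w(A\cup A')+w(A\cap A')\le w(A)+w(A').$$
We impose
$$P_d^{DF}(A)-P_d^{CO}(A)\le\delta\,w(A)\qquad\text{for all }A\in\mathscr A,\ d\in\{0,1\}.\tag{1}$$
A data generating process is *compatible* if it satisfies Assumption 1 and (1), has defier share $\pi_{DF}$, and reproduces the distribution of $(Y,D,Z)$.

For $\mathbb Y=\mathbb R$, let $\mathscr A_0$ consist of the finite unions of intervals $(s,t]\cap\mathbb R$ with $-\infty\le s\le t\le\infty$. Let $N(A)$ be the number of points in the boundary $\partial A$, and write $\sigma=P_d^{DF}-P_d^{CO}$. Appendix A.1 verifies the following examples, in which $\omega:\mathbb R\to[0,\infty)$ is arbitrary.

| Name | Restriction | Tolerance on $\mathscr A_0$ |
|---|---|---|
| KS | $\lvert\sigma((-\infty,y])\rvert\le\delta$ for all $y$ | $N(A)$ |
| Weighted KS | $\lvert\sigma((-\infty,y])\rvert\le\delta\,\omega(y)$ for all $y$ | $\sum_{y\in\partial A}\omega(y)$ |
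| Kuiper | $\lvert\sigma(I)\rvert\le\delta$ for all intervals $I$ | $\lceil N(A)/2\rceil$ |
| Total variation | $\lvert\sigma(B)\rvert\le\delta$ for all $B\in\mathscr B$ | $\mathbf 1\{N(A)>0\}$ |

The first row is Noack's restriction. She writes it as an equality but uses it as an upper bound, and we adopt the latter reading. Sums of tolerances are tolerances. For a vector outcome, cylinder sets impose any of these restrictions on one coordinate. The choice $\mathscr A=\{\emptyset,\mathbb Y\}$ leaves heterogeneity unrestricted.

## 4. PARTIAL IDENTIFICATION OF OUTCOME DISTRIBUTIONS

**4.1. Preliminaries.** Let $Q_{ds}(B)=\mathbb P(Y\in B,D=d\mid Z=s)$. With $(\cdot)^+$ denoting the positive part of a signed measure, define
$$G_d=\frac{Q_{dd}-Q_{d,1-d}}{\pi_\Delta},\qquad L_d=\frac{(Q_{dd}-Q_{d,1-d})^+}{\pi_{CO}},\qquad U_d=\frac{Q_{dd}}{\pi_{CO}},\qquad \kappa=\frac{\delta\,\pi_{DF}}{\pi_\Delta}.$$
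Then $G_d(\mathbb Y)=1$ and $0\le L_d\le U_d$. The next lemma restates Noack's feasibility argument for measures.

**Lemma 1.** *Probability measures $P_0,P_1$ are the complier distributions of a process that satisfies Assumption 1, reproduces the data and has defier share $\pi_{DF}$ if and only if $L_d\le P_d\le U_d$ for both $d$. In every such process,*
$$P_d^{CO}-G_d=\frac{\pi_{DF}}{\pi_\Delta}\big(P_d^{DF}-P_d^{CO}\big).$$

The identified set of $(P_0^{CO},P_1^{CO})$ is therefore $\mathcal P_0\times\mathcal P_1$, where $\mathcal P_d$ consists of the probability measures $P$ with
$$L_d\le P\le U_d,\qquad P(A)\le G_d(A)+\kappa\,w(A)\quad\text{for all }A\in\mathscr A.\tag{2}$$
This is an infinite system of inequalities, and our task is to solve it.

**4.2. Preliminary Bounds.** To bound $P(B)$, compare $B$ with an event $A\in\mathscr A$:
$$P(B)=P(A)+P(B\setminus A)-P(A\setminus B).$$
The heterogeneity restriction controls the first term, and the data control the other two. Hence every $P\in\mathcal P_d$ satisfies $P(B)\le v_d(B)$, where
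$$v_d(B)=\inf_{A\in\mathscr A}\big\{G_d(A)+\kappa\,w(A)+U_d(B\setminus A)-L_d(A\setminus B)\big\}.\tag{3}$$
For a measurable $h$, set
$$\underline F_{d,h}(t)=1-v_d(\{h>t\}),\qquad \overline F_{d,h}(t)=v_d(\{h\le t\}).$$

**4.3. Identification Result.** These bounds exhaust the content of the model.

**Theorem 1.** *Let $w$ be a tolerance, $\pi_{DF}>0$ and $\delta\ge0$. A compatible process exists if and only if $v_d(\emptyset)=0$ and $v_d(\mathbb Y)=1$ for both $d$. In that case the following hold.*

*(i) Each $v_d$ is submodular. The identified set of $(P_0^{CO},P_1^{CO})$ consists of all pairs of probability measures with $P_d\le v_d$ on $\mathscr B$.*

*(ii) Let $\mathscr C_0,\mathscr C_1\subseteq\mathscr B$ each be totally ordered by inclusion. A single compatible process has $P_d^{CO}(C)=v_d(C)$ for all $C\in\mathscr C_d$ and both $d$.*

*(iii) For every measurable $h:\mathbb Y\to\mathbb R$, every compatible process satisfies*
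$$\underline F_{d,h}(t)\le\mathbb P\big(h(Y_d)\le t\mid\mathrm{CO}\big)\le\overline F_{d,h}(t)\qquad\text{for all }t,d.$$
*For any $\lambda_0,\lambda_1\in[0,1]$, there is a compatible process in which $h(Y_d)$ has the distribution function $\lambda_d\underline F_{d,h}+(1-\lambda_d)\overline F_{d,h}$ among compliers, for both $d$.*

**Remark 1.** Part (iii) with $\mathbb Y=\mathbb R$, $w=N$ and $h(y)=y$ gives Theorem 1 of Noack (2021). Her bounds are the values of $v_d$ on half-lines. Section 7 shows that $v_d$ can be strictly smaller on other events than her bounds imply.

**Remark 2.** Under the KS restriction with $n$ support points, (3) is a minimum over binary words of length $n$. Each term of the objective involves at most two adjacent letters, so dynamic programming evaluates $v_d(B)$ in $O(n)$ operations.

**4.4. Admissible Norms.** We now ask which measures of heterogeneity allow a result like Theorem 1(iii). For a finite set $S$, let $\mathcal M(S)$ be the space of signed measures on $S$ with total mass zero. Given a norm on $\mathcal M(S)$, replace (1) by $\|P_d^{DF}-P_d^{CO}\|\le\delta$.

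The norm has the *dominance property* if the following holds for all data with $\mathbb Y=S$, all $(\pi_{DF},\delta)$ that admit a compatible process, and all $h:S\to\mathbb R$: one feasible complier distribution of $h(Y_1)$ first-order dominates all the others.

A norm on the finitely supported signed measures of mass zero on $\mathbb R$ is *ordinal* if $\|\sigma\circ T^{-1}\|\le\|\sigma\|$ for every nondecreasing $T:\mathbb R\to\mathbb R$. For such a norm, taking logarithms does not change heterogeneity, and grouping outcomes into brackets does not increase it.

**Theorem 2.** *(i) A norm on $\mathcal M(S)$ has the dominance property if and only if its unit ball is*
$$K_w=\{\sigma\in\mathcal M(S):\sigma(A)\le w(A)\text{ for all }A\subseteq S\}$$
*for a tolerance $w$ on the subsets of $S$.*

*(ii) An ordinal norm has the dominance property on every finite $S\subset\mathbb R$ if and only if there are $\alpha,\beta,\gamma\ge0$, not all zero, such that $\|\sigma\|\le1$ is equivalent to*
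$$\sigma(A)\le\alpha N(A)+\beta\lceil N(A)/2\rceil+\gamma\,\mathbf 1\{N(A)>0\}\qquad\text{for all }A\in\mathscr A_0.\tag{4}$$
*Condition (4) holds exactly when $\sigma=\sigma_1+\sigma_2+\sigma_3$ for finitely supported measures of mass zero with*
$$\|\sigma_1\|_{\rm KS}\le\alpha,\qquad\|\sigma_2\|_{\rm Kuiper}\le\beta,\qquad\|\sigma_3\|_{\rm TV}\le\gamma .$$
*Every such triple $(\alpha,\beta,\gamma)$ defines an ordinal norm.*

The right side of (4) is a tolerance. Theorem 1 therefore covers all these norms, for arbitrary real outcomes.

**Remark 3.** Imposing two admissible restrictions at once can destroy the property. For the norm $\max\{\|\sigma\|_{\rm KS},\|\sigma\|_{\rm TV}/2\}$, the largest values of $\sigma(A)$ on the unit ball are $1,2,2$ for $N(A)=1,2,3$. This would require $\beta=-1$.

## 5. SENSITIVITY ANALYSIS

**5.1. Sensitivity Region.** The sensitivity region $SR$ is the set of pairs $(\pi_{DF},\delta)$, with $\pi_{DF}>0$, that admit a compatible process.

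**Corollary 1.** *A pair lies in $SR$ if and only if*
$$\max\{L_d(A),\,1-U_d(A^c)\}-G_d(A)\le\kappa\,w(A)\qquad\text{for all }A\in\mathscr A,\ d\in\{0,1\}.$$

The choices $A=\mathbb Y$ and $A=\emptyset$ give the bounds on $\pi_{DF}$ in Noack's Proposition 1. The remaining events determine which values of $\delta$ are feasible.

**5.2. Robust Region.** For $h$ integrable with respect to $Q_{00}+Q_{11}$, define the Choquet integral
$$V_d(h)=\int_0^\infty v_d(\{h>t\})\,dt-\int_{-\infty}^0\big[1-v_d(\{h>t\})\big]\,dt .$$

**Corollary 2.** *On $SR$, we have $V_d(h)=\max_{P\in\mathcal P_d}\int h\,dP$, and the identified set of $\Delta_h$ is*
$$[\underline\Delta_h,\overline\Delta_h]=\big[-V_1(-h)-V_0(h),\ V_1(h)+V_0(-h)\big].$$
*In the coordinates $(1/\pi_{CO},\kappa)$, the set $SR$ is convex, $\underline\Delta_h$ is convex, and $\overline\Delta_h$ is concave.*

The robust region for the conclusion $\Delta_h\ge\mu$ is thus exactly the part of $SR$ where $\underline\Delta_h\ge\mu$. Its complement in $SR$ is convex in these coordinates. Tian et al. (2026, Remark 1) use the coordinate $1/\pi_{CO}$ in the same way for a binary outcome with unrestricted heterogeneity.

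## 6. EXTENSIONS

**6.1. Weighted Kolmogorov–Smirnov Restrictions.** In this subsection and the next, $\mathbb Y=\mathbb R$, the restriction is weighted KS, and $(\pi_{DF},\delta)\in SR$. We write $G_d(y)$ for $G_d((-\infty,y])$, and likewise for $L_d$ and $U_d$. Set $\omega(\pm\infty)=0$ and
$$k_d(t,y)=\begin{cases}U_d(y)-U_d(t),&t\le y,\\ L_d(y)-L_d(t),&t>y.\end{cases}$$

**Proposition 1.** *For $h(y)=y$, the bounds of Theorem 1 are*
$$\underline F_d(y)=\sup_t\{G_d(t)-\kappa\,\omega(t)-k_d(y,t)\},\qquad \overline F_d(y)=\inf_t\{G_d(t)+\kappa\,\omega(t)+k_d(t,y)\},$$
*where $t$ ranges over $[-\infty,\infty]$.*

Each bound requires a single scalar optimization, whatever the weight.

**6.2. Dispersion.** Write $F\le_{cx}F'$ if $\int\psi\,dF\le\int\psi\,dF'$ for all convex $\psi$. For a function $J$, let $[J]=\min\{\overline F_d,\max\{\underline F_d,J\}\}$.

**Proposition 2.** *Let $\mathbb E|Y|<\infty$, and let $m$ be a feasible value of $\mathbb E[Y_d\mid\mathrm{CO}]$. There are constants $r,r'$ such that $F_m^-=[U_d+r]$ and $F_m^+=[L_d+r']$ are feasible complier distribution functions with mean $m$. Every feasible $F$ with mean $m$ satisfies*
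$$F_m^-\le_{cx}F\le_{cx}F_m^+ .$$

Mixtures of $F_m^-$ and $F_m^+$ are feasible. Hence, if $\mathbb EY^2<\infty$, the feasible variances at mean $m$ form exactly the interval $[\operatorname{Var}F_m^-,\operatorname{Var}F_m^+]$. For positive outcomes, the same two distributions give sharp bounds on the Lorenz curve and the Gini coefficient at mean $m$.

**6.3. Covariates.** Noack (2021, Appendix A.3) treats discrete covariates by imposing the sensitivity parameters within each cell, and notes that the resulting bounds are generally conservative. We keep the two population-level parameters and let defiers be spread arbitrarily across covariate values.

Let $X$ take values in a standard Borel space $\mathbb X$. In this subsection, a compatible process reproduces the distribution of $(Y,D,Z,X)$ and satisfies the following in place of Assumption 1.

**Assumption 2.** $(Y_0,Y_1,D_0,D_1)\perp Z\mid X$, and $0<\mathbb P(Z=1\mid X)<1$ almost surely.

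On $\mathbb Y\times\mathbb X$, put
$$Q_{ds}(B)=\mathbb E\big[\mathbb P((Y,X)\in B,\,D=d\mid Z=s,X)\big],$$
and suppose that $\pi_\Delta:=(Q_{11}-Q_{10})(\mathbb Y\times\mathbb X)>0$. Define $\mathcal P_d$, $v_d$ and $V_d$ on this space as before. Noack's population-level restriction is the tolerance $w(A\times\mathbb X)=N(A)$.

**Proposition 3.** *A compatible process exists if and only if $v_d(\emptyset)=0$ and $v_d(\mathbb Y\times\mathbb X)=1$ for both $d$, and*
$$v_1(\mathbb Y\times C)+v_0(\mathbb Y\times C^c)\ge1\qquad\text{for all measurable }C\subseteq\mathbb X.\tag{5}$$
*In that case, for $(Q_{00}+Q_{11})$-integrable $h$, the identified set of $\Delta_h$ is $[-W(-h),W(h)]$, where*
$$W(h)=\inf_\varphi\{V_1(h-\varphi)+V_0(\varphi-h)\}$$
*and $\varphi$ ranges over the bounded measurable functions of $x$.*

Even for the LATE, $y-\varphi(x)$ is not a monotone function of $y$ alone, so this formula needs the general form of Theorem 1.

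## 7. NUMERICAL EXAMPLES

**7.1. A Nonmonotone Function of the Outcome.** Let $Y\in\{1,\dots,5\}$, $B=\{2,4\}$ and $h=\mathbf 1_B$, and use the KS restriction. Take
$$Q_{11}=(.18,.18,.18,.08,.18),\qquad Q_{10}=(.14,.14,.14,.04,.14),$$
and $Q_{00}=.4R$, $Q_{01}=.2R$ for a distribution $R$ with $R(B)=.55$. Let $\pi_{DF}=.2$ and $\delta\le.1$. Then $\kappa=\delta$, $P_0^{CO}=R$, $G_1$ is uniform, $L_1=G_1/2$ and $U_1=(.45,.45,.45,.2,.45)$.

The choice $A=(1,2]$ in (3) gives $v_1(B)\le.4+2\delta$. The feasible distribution $(.2-\delta,.2+2\delta,.2-\delta,.2,.2)$ attains this value.

Noack's bounds are $G_1(y)\pm\delta$ at $y=1,\dots,4$. They admit the infeasible distribution $(.2-\delta,.2+2\delta,.2-2\delta,.2+2\delta,.2-\delta)$. The available approaches compare as follows.

| Approach | Upper bound on $\Delta_h$ | Negative sign established for |
|---|---|---|
| No heterogeneity restriction | $.10$ | no $\delta$ |
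| Noack's bounds on the distribution function of $Y$ | $4\delta-.15$ | $\delta<.0375$ |
| Noack's theorem for $h(Y)$, with the implied parameter $4\delta$ | $\min\{4\delta-.15,\,.10\}$ | $\delta<.0375$ |
| Theorem 1 | $2\delta-.15$ | $\delta<.075$ |

Under identical assumptions, the conclusion survives twice as much heterogeneity as the earlier bounds certify.

**7.2. The LATE with a Covariate.** Let $X$ be uniform on $\{0,1\}$ and independent of $(D,Z)$, and let $Y=X$. Take $\mathbb P(D=1\mid Z=1)=3/4$, $\mathbb P(D=1\mid Z=0)=1/4$ and $\pi_{DF}=1/8$. Without $X$, the sharp KS bounds on the LATE are $\pm\min\{\delta/2,1/5\}$. In Proposition 3, the choices $\varphi(x)=\pm x$ show that the LATE is zero for every $\delta$.

## 8. CONCLUSION

Given a share of defiers and a submodular restriction on heterogeneity, the set function (3) describes the identified set of complier distributions and gives attainable bounds for every function of the outcome. Among ordinal norms, such bounds exist exactly for combinations of the KS, Kuiper and total variation norms. Our results concern identification. We do not address estimation or inference for the new bounds.

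## APPENDIX A. PROOFS OF MAIN RESULTS

**A.1. Verification of the Examples in Section 3.** For $a,a',b,b'\in\{0,1\}$,
$$|(a\vee a')-(b\vee b')|+|(a\wedge a')-(b\wedge b')|\le|a-b|+|a'-b'|.$$
For $A\in\mathscr A_0$, with $\mathbf 1_A(y+)$ and $\mathbf 1_A(\pm\infty)$ denoting limits,
$$\mathbf 1\{y\in\partial A\}=|\mathbf 1_A(y)-\mathbf 1_A(y+)|,\qquad 2\lceil N(A)/2\rceil=N(A)+|\mathbf 1_A(-\infty)-\mathbf 1_A(\infty)|.$$
The first three functions in the table are therefore submodular. For $\mathbf 1\{N>0\}$, the submodular inequality is an equality if one of the two sets is $\emptyset$ or $\mathbb R$. Otherwise its right side equals 2.

Since $\sigma(\mathbb R)=0$, the number $\sigma(A)$ is a signed sum of $\sigma((-\infty,y])$ over $y\in\partial A$. So the weighted KS restriction implies (1). Half-lines give the converse.

One of $A$ and $A^c$ consists of at most $\lceil N(A)/2\rceil$ intervals, and $\sigma(A)=-\sigma(A^c)$. So the Kuiper restriction implies (1). Intervals, their complements and limits give the converse.

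For total variation, use that every Borel set can be approximated in $|\sigma|$-measure by sets in the algebra $\mathscr A_0$. ∎

**A.2. Proof of Lemma 1.** Assumption 1 gives
$$Q_{dd}=\pi_{CO}P_d^{CO}+\pi_{dT}P_d^{dT},\qquad Q_{d,1-d}=\pi_{DF}P_d^{DF}+\pi_{dT}P_d^{dT}.\tag{6}$$
Thus $\pi_{CO}P_d^{CO}$ is at most $Q_{dd}$ and at least both $0$ and $Q_{dd}-Q_{d,1-d}$. This proves necessity. Subtracting the two equations gives $\pi_\Delta G_d=\pi_{CO}P_d^{CO}-\pi_{DF}P_d^{DF}$, which rearranges to the stated identity.

Conversely, let $L_d\le P_d\le U_d$. The measures
$$\mu_d^{CO}=\pi_{CO}P_d,\qquad \mu_d^{DF}=\pi_{CO}P_d-\pi_\Delta G_d,\qquad \mu_d^{dT}=Q_{dd}-\pi_{CO}P_d\tag{7}$$
are nonnegative. The first two have masses $\pi_{CO}$ and $\pi_{DF}$ for both $d$. The four group masses sum to one, because $\mu_1^{CO}+\mu_1^{AT}=Q_{11}$ and $\mu_0^{DF}+\mu_0^{NT}=Q_{01}$.

Draw the group with these probabilities. Given the group, draw $Y_0$ and $Y_1$ independently from the normalized measures (7), choosing $Y_0$ arbitrarily for always takers and $Y_1$ arbitrarily for never takers. Draw $Z$ independently from its observed distribution. Then (6) holds, so the process reproduces the data. ∎

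**A.3. Proof of Theorem 1.** We drop the index $d$. Write $f=G+\kappa w$ and
$$g(A,B)=f(A)+U(B\setminus A)-L(A\setminus B)=f(A)+U(B)-L(A)-(U-L)(A\cap B).$$
Then $v(B)=\inf_{A\in\mathscr A}g(A,B)$, which is finite because $g$ is bounded below. Part I establishes properties of $v$, and Part II constructs the extremal distributions.

*Part I.* The set $(A\cup A')\cap(B\cup B')$ contains $(A\cap B)\cup(A'\cap B')$. Since $U-L$ is a nonnegative measure and $f$ is submodular, the second expression for $g$ gives
$$g(A\cup A',B\cup B')+g(A\cap A',B\cap B')\le g(A,B)+g(A',B').$$
The left side is at least $v(B\cup B')+v(B\cap B')$. Taking the infimum over $A$ and $A'$ shows that $v$ is submodular.

For disjoint $B$ and $E$, the difference $g(A,B\cup E)-g(A,B)=U(E\setminus A)+L(E\cap A)$ lies in $[L(E),U(E)]$ for every $A$. Therefore
$$L(E)\le v(B\cup E)-v(B)\le U(E).\tag{8}$$

Section 4.2 shows that $P\le v$ for every $P\in\mathcal P$. Moreover, for $B\in\mathscr B$ and $A\in\mathscr A$,
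$$v(B)\le g(\emptyset,B)=U(B),\qquad v(B^c)\le g(\mathbb Y,B^c)=1-L(B),\qquad v(A)\le g(A,A)=f(A).$$
Hence every probability measure $P\le v$ satisfies (2). So $\mathcal P$ is exactly the set of probability measures below $v$.

The last display also gives $v(\emptyset)\le0$ and $v(\mathbb Y)\le1$. If $\mathcal P\neq\emptyset$, both must be equalities.

*Part II.* Suppose $v(\emptyset)=0$ and $v(\mathbb Y)=1$, and let $\mathscr C\subseteq\mathscr B$ be totally ordered. We construct $P\in\mathcal P$ that equals $v$ on $\mathscr C$.

First take finite families $\mathscr F\subseteq\mathscr B$ and $\mathscr C'\subseteq\mathscr C$. Let $E_1,\dots,E_n$ be the atoms of the algebra they generate. Number the atoms so that each member of $\mathscr C'$ is one of the sets $S_k=E_1\cup\dots\cup E_k$, where $S_0=\emptyset$. By (8),
$$x_k:=v(S_k)-v(S_{k-1})\in[0,U(E_k)].$$
Let $p=x_k/U(E_k)$ on $E_k$, with $0/0=0$, and let $dP=p\,dU$. Then $0\le p\le1$ and $P(S_k)=v(S_k)$ for all $k$. In particular, $P(\mathbb Y)=1$.

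Let $B\in\mathscr F$. If $E_k\subseteq B$, submodularity applied to $S_{k-1}$ and $B\cap S_k$ gives
$$x_k\le v(B\cap S_k)-v(B\cap S_{k-1}).\tag{9}$$
For all other $k$, the right side is zero. Summing over $k$ yields $P(B)\le v(B)$.

The set $\{p\in L^\infty(U):0\le p\le1\}$ is weak-$*$ compact. Each of the conditions
$$\int p\,dU=1,\qquad\int_Bp\,dU\le v(B)\quad(B\in\mathscr B),\qquad\int_Cp\,dU=v(C)\quad(C\in\mathscr C)$$
defines a weak-$*$ closed subset. We have shown that any finitely many of them can be met. Hence all can be met at once, and by Part I the resulting measure lies in $\mathcal P$.

Together with Lemma 1, this proves the existence criterion, (i) and (ii). The inequalities in (iii) follow from (i). The two bounds are attained by applying Part II to the families $\{h>t\}$ and $\{h\le t\}$, $t\in\mathbb R$. Their mixtures are attained because $\mathcal P$ is convex, and Lemma 1 combines any choices for $d=0$ and $d=1$ in one process. ∎

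**A.4. Proof of Theorem 2.** For $\sigma\in\mathcal M(S)$, we have $\int h\,d\sigma=\int_{\mathbb R}\sigma(\{h>t\})\,dt$. Given a tolerance $w$, list the points of $S$ in decreasing order of $h$ and let $S_k$ contain the first $k$ of them. Give the $k$th point the mass $w(S_k)-w(S_{k-1})$. The argument in (9) shows that this signed measure lies in $K_w$. Hence
$$\max_{\sigma\in K_w}\int h\,d\sigma=\int_{\mathbb R}w(\{h>t\})\,dt.\tag{10}$$
Compact convex sets are determined by their support functions, so (10) also gives
$$K_{w+w'}=K_w+K_{w'}.\tag{11}$$

*Part (i).* Sufficiency is Theorem 1(iii). For necessity, let $K$ be the unit ball and put $w(A)=\max_{\sigma\in K}\sigma(A)$.

Let $R$ be uniform on $S$, and take $Q_{dd}=\frac34R$, $Q_{d,1-d}=\frac14R$ and $\pi_{DF}=\frac18$. Then $G_d=R$, $L_d=\frac45R$ and $U_d=\frac65R$. Since $K$ is bounded, Lemma 1 shows that the identified set of $P_1^{CO}$ is $R+\frac\delta4K$ for small $\delta>0$.

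The dominance property thus provides, for every $h$, some $\sigma_h\in K$ with $\sigma_h(\{h>t\})=w(\{h>t\})$ for all $t$. For $h=\mathbf 1_A+\mathbf 1_{A'}$, we obtain
$$w(A\cup A')+w(A\cap A')=\sigma_h(A)+\sigma_h(A')\le w(A)+w(A').$$
So $w$ is a tolerance. Finally, $K\subseteq K_w$, and $\sigma_h$ attains (10) for every $h$. The two sets have the same support function and therefore coincide.

*Part (ii), sufficiency.* Let $S=\{s_1<\dots<s_n\}$. Identify $A\subseteq S$ with its binary word, and let $N_S(A)$ count the pairs of adjacent unequal letters. Let $\hat A\in\mathscr A_0$ be the union of those cells $(-\infty,s_1],(s_1,s_2],\dots,(s_{n-1},\infty)$ that meet $A$.

The map $A\mapsto\hat A$ preserves unions and intersections, and $N(\hat A)=N_S(A)$. Also $N(A')\ge N_S(A'\cap S)$ for every $A'\in\mathscr A_0$. Hence, for nondecreasing $\phi$ and $\sigma\in\mathcal M(S)$,
$$\sigma\le\phi\circ N\text{ on }\mathscr A_0\iff\sigma\in K_{\phi\circ N_S}.\tag{12}$$

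By Appendix A.1, each term in (4) gives a tolerance on $S$. Part (i) then yields the dominance property, and (11) yields the decomposition. Conversely, any such decomposition implies (4) by Appendix A.1.

The set defined by (4) is symmetric and convex, and it meets each $\mathcal M(S)$ in a compact neighborhood of zero. It is therefore the unit ball of a norm. Preimages of half-lines and intervals under nondecreasing maps are half-lines and intervals, so the KS, Kuiper and total variation norms are ordinal. By the decomposition, so is this norm.

*Part (ii), necessity.* Let $w_S$ be the tolerance on $S$ constructed in part (i). Suppose $N_S(A)\le N_{S'}(A')$. There is a nondecreasing $T$ that sends the $j$th run of equal letters in the word of $A$ to a point of the $j$th run in the word of $A'$, for every $j$.

Then $S\cap T^{-1}(A')$ is $A$ or $S\setminus A$, so $(\sigma\circ T^{-1})(A')=\pm\sigma(A)$ for $\sigma\in\mathcal M(S)$. The norm is ordinal and its ball is symmetric, and thus $w_S(A)\le w_{S'}(A')$. It follows that $w_S=\phi\circ N_S$ for a single nondecreasing function $\phi$, with $\phi(0)=0$ and $\phi(1)>0$.

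Put $e_j=\phi(j)-\phi(j-1)\ge0$. We apply the submodular inequality
$$w_S(A\cup\{s_1\})+w_S(A\cup\{s_4\})\ge w_S(A)+w_S(A\cup\{s_1,s_4\})$$
to three families of words. Let $u_j$ be the alternating word $1010\ldots$ of length $j\ge0$.

| Word of $A$ | Inequality | Consequence |
|---|---|---|
| $00000\,u_j$ | $\phi(j+1)+\phi(j+2)\ge\phi(j)+\phi(j+3)$ | $e_{j+1}\ge e_{j+3}$ |
| $01000\,u_j$ | $\phi(j+1)+\phi(j+4)\ge\phi(j+2)+\phi(j+3)$ | $e_{j+4}\ge e_{j+2}$ |
| $0010$ | $\phi(3)+\phi(1)\ge2\phi(2)$ | $e_3\ge e_2$ |

Hence $e_{j+2}=e_j$ for all $j\ge2$, and $e_1\ge e_3\ge e_2\ge0$. Set
$$\alpha=e_2,\qquad\beta=e_3-e_2,\qquad\gamma=e_1-e_3 .$$
These numbers are nonnegative and sum to $\phi(1)>0$. The function $j\mapsto\alpha j+\beta\lceil j/2\rceil+\gamma\mathbf 1\{j>0\}$ vanishes at zero and has increments $e_j$, so it equals $\phi$. Part (i) and (12) now give (4). ∎

**A.5. Proof of Corollaries 1 and 2.** We always have $v_d(\emptyset)\le0$ and $v_d(\mathbb Y)\le1$. By (3), the reverse inequalities say that $G_d(A)+\kappa w(A)$ is at least $L_d(A)$ and at least $1-U_d(A^c)$ for every $A\in\mathscr A$. This proves Corollary 1.

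Every $P\in\mathcal P_d$ is dominated by $U_d$, so $h$ is $P$-integrable. Writing $\int h\,dP$ in terms of the probabilities $P(\{h>t\})$ and applying Theorem 1(iii) shows that its maximum is $V_d(h)$. The interval for $\Delta_h$ follows from the convexity of $\mathcal P_0\times\mathcal P_1$.

Finally, the constraints (2) are jointly linear in $(P,1/\pi_{CO},\kappa)$. The feasible tuples $(P_0,P_1,1/\pi_{CO},\kappa)$ therefore form a convex set. Its projection $SR$ is convex. Minimizing the linear function $\Delta_h$ over $(P_0,P_1)$ gives a convex function of the remaining coordinates, and maximizing gives a concave one. ∎

**A.6. Proof of Proposition 1.** We drop $d$. Call $J:[-\infty,\infty]\to\mathbb R$ *regular* if
$$L(t)-L(s)\le J(t)-J(s)\le U(t)-U(s)\qquad\text{for all }s<t.$$
Regularity is preserved by adding constants and by pointwise infima and suprema, whenever these are real-valued. A regular function is nondecreasing, right-continuous, and continuous at $\pm\infty$.

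Inequalities between finite measures on all intervals $(s,t]$ extend to Borel sets. By (2), the feasible distribution functions are therefore exactly the regular $J$ with $|J-G|\le\kappa\omega$ on $[-\infty,\infty]$.

For each $t$, the function $k(t,\cdot)$ has the increments of $L$ to the left of $t$ and those of $U$ to the right, so it is regular. Let $F$ be feasible. Then
$$F(y)\le F(t)+k(t,y)\le G(t)+\kappa\omega(t)+k(t,y).$$
Hence the stated infimum $\overline F$ is real-valued and regular, and $\overline F\ge F\ge G-\kappa\omega$. Taking $t=y$ gives $\overline F\le G+\kappa\omega$. Thus $\overline F$ is the largest feasible distribution function. The argument for $\underline F$ is the same, using the regular functions $-k(\cdot,t)$. ∎

**A.7. Proof of Proposition 2.** If $J$ is regular, then $[J]$ is regular and lies between $\underline F$ and $\overline F$, so it is feasible. In particular, $[U+r]$ and $[L+r]$ are feasible for every $r$.

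Both families equal $\underline F$ for sufficiently negative $r$ and $\overline F$ for sufficiently large $r$. The function $\overline F-\underline F$ is integrable, because both distributions have finite means. By dominated convergence, the mean is continuous in $r$ along each family. Each family therefore contains a member with mean $m$.

We use the crossing argument of Karlin and Novikoff (1963). Suppose $F_1$ and $F_2$ have equal finite means, and $F_2-F_1$ is nonnegative to the left of some point and nonpositive to its right. Then $\int_{-\infty}^t(F_2-F_1)\ge0$ for all $t$. For equal means, this is equivalent to $F_1\le_{cx}F_2$ (Shaked and Shanthikumar, 2007, Theorem 3.A.1).

Let $F$ be feasible with mean $m$. Since $\underline F\le F\le\overline F$, we have $F\ge[J]$ wherever $F\ge J$, and $F\le[J]$ wherever $F\le J$.

The function $F-(U+r)$ is nonincreasing. Hence $F-F_m^-$ is first nonnegative and then nonpositive, which gives $F_m^-\le_{cx}F$. The function $F-(L+r')$ is nondecreasing. Hence $F_m^+-F$ has the same sign pattern, which gives $F\le_{cx}F_m^+$. ∎

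**A.8. Proof of Proposition 3.** We first show that the identified set of the complier distributions of $(Y_0,X)$ and $(Y_1,X)$ is
$$\mathcal I=\{(P_0,P_1)\in\mathcal P_0\times\mathcal P_1:\ P_0\text{ and }P_1\text{ have the same }X\text{-marginal}\}.$$
Assumption 2 gives $Q_{ds}(B)=\mathbb P((Y_d,X)\in B,D_s=d)$. So (6) holds on $\mathbb Y\times\mathbb X$, and necessity follows as in Lemma 1.

Conversely, take a pair in $\mathcal I$ and form the measures (7). For each $s$, the $X$-marginal of $Q_{0s}+Q_{1s}$ is the distribution of $X$. Hence $G_0$ and $G_1$ have the same $X$-marginal, and so do $\mu_0^{DF}$ and $\mu_1^{DF}$. The four group marginals sum to the $X$-marginal of $Q_{11}+Q_{01}$, which is the distribution of $X$.

Draw the group and $X$ from these marginals. Draw $Y_0$ and $Y_1$ from the conditional distributions of the measures (7) given $X$, choosing the unobservable outcomes of always and never takers arbitrarily. Draw $Z$ from its observed distribution given $X$, conditionally independently of everything else. This process is compatible.

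Next, identify $\mathcal P_d$ with its set of $U_d$-densities, which is convex and weak-$*$ compact. The arguments in Appendix A.3 about $\mathcal P_d$ apply unchanged. In particular, the conditions on $v_d(\emptyset)$ and $v_d(\mathbb Y\times\mathbb X)$ say that both sets are nonempty, which we now assume. Define
$$\Lambda(P_0,P_1;\varphi)=\int(h-\varphi)\,dP_1-\int(h-\varphi)\,dP_0 .$$

By the minimax theorem of Sion (1958), supremum and infimum can be interchanged for a separately affine and continuous function on a product of two convex sets, one of which is compact. We apply it with the supremum norm on $\varphi$.

The infimum of $\Lambda$ over $\varphi$ equals $\int h\,dP_1-\int h\,dP_0$ on $\mathcal I$ and $-\infty$ elsewhere. Its maximum over $\mathcal P_0\times\mathcal P_1$ equals $V_1(h-\varphi)+V_0(\varphi-h)$. Therefore
$$W(h)=\sup_{\mathcal I}\Delta_h,\qquad\text{with }\sup\emptyset=-\infty.\tag{13}$$
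If $\mathcal I$ is nonempty, it is compact and convex, so the identified set of $\Delta_h$ is the stated closed interval.

It remains to show that $\mathcal I\ne\emptyset$ is equivalent to (5). A pair in $\mathcal I$ satisfies $P_1(\mathbb Y\times C)+P_0(\mathbb Y\times C^c)=1$, which implies (5).

Conversely, assume (5). By (13) with $h=0$, it suffices to show that $V_1(\varphi)+V_0(-\varphi)\ge0$ for every bounded measurable $\varphi$. This expression is positively homogeneous and is unchanged when a constant is added to $\varphi$. We may therefore take $0\le\varphi\le1$, in which case
$$V_1(\varphi)+V_0(-\varphi)=\int_0^1\big[v_1(\{\varphi>t\})+v_0(\{\varphi<t\})-1\big]\,dt .$$
By (8), $v_0(\{\varphi<t\})=v_0(\{\varphi\le t\})$ except at the countably many $t$ with $U_0(\{\varphi=t\})>0$. Condition (5) thus makes the integrand nonnegative almost everywhere. ∎

## REFERENCES

Angrist, J. D. and W. N. Evans (1998). Children and their parents' labor supply: Evidence from exogenous variation in family size. *American Economic Review* 88.

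Angrist, J. D., G. W. Imbens and D. B. Rubin (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association* 91.

de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. *Quantitative Economics* 8.

Delbaen, F. (1974). Convex games and extreme points. *Journal of Mathematical Analysis and Applications* 45.

Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

Fujishige, S. (2005). *Submodular Functions and Optimization*, 2nd ed. Elsevier.

Galichon, A. and M. Henry (2011). Set identification in models with multiple equilibria. *Review of Economic Studies* 78.

Huber, P. J. and V. Strassen (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics* 1.

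Ichiishi, T. (1981). Super-modularity: Applications to convex games and to the greedy algorithm for LP. *Journal of Economic Theory* 25.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Karlin, S. and A. Novikoff (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* 13.

Kédagni, D., H. Wu and Y. Cui (2024). Robust identification in randomized experiments with noncompliance. arXiv:2408.03530.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225.

Masten, M. A. and A. Poirier (2020). Inference on breakdown frontiers. *Quantitative Economics* 11.

Montes, I., E. Miranda and S. Destercke (2020). Unifying neighbourhood and distortion models: Part II – new models and synthesis. *International Journal of General Systems* 49.

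Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. arXiv:2106.06421.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

Richardson, T. S. and J. M. Robins (2010). Analysis of the binary instrumental variable model. In *Heuristics, Probability and Causality*. College Publications.

Shaked, M. and J. G. Shanthikumar (2007). *Stochastic Orders*. Springer.

Shapley, L. S. (1971). Cores of convex games. *International Journal of Game Theory* 1.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Stoye, J. (2010). Partial identification of spread parameters. *Quantitative Economics* 1.

Tian, Z., L. Liu, Y. Liu and P. Wu (2026). Partial identification under imperfect compliance via cross-world correlation restriction. arXiv:2611.32615.
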